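# How Large Must a Random Jury Be? Near-Tight Distortion Bounds for Lot-Based Voting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Ebadian, Filos-Ratsikas, Latifian, and Shah asked how much efficiency can be gained by combining a deterministic voting rule with one simple randomization step. For random dictatorship, which follows a single randomly drawn ballot, they proved that the distortion with $m$ alternatives and unit-sum utilities is $\Theta(m^{3/2})$. We determine how far this bound improves when more ballots are drawn. A *random jury rule* draws $q$ ranked ballots independently and uniformly, and elects a deterministic function of these ballots.

For $q$ at least a sufficiently large multiple of $\log m$, we show that the optimal distortion is $\tilde\Theta(\sqrt m+m^{2/3}/q^{7/6})$. If the deterministic rule must be anonymous, it is $\tilde\Theta(\sqrt m+(m/q)^{2/3})$. Up to logarithmic factors, the jury size needed to match the best randomized voting rule is therefore $m^{1/7}$ in general and $m^{1/4}$ under anonymity. Juries of constant size cannot beat $\Omega(m^{2/3})$, but without anonymity they achieve $O(m^{2/3+\epsilon})$ for every fixed $\epsilon>0$. The main lower bound uses the spread lemma from the study of sunflowers.

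## 1 Introduction

Randomization makes voting much more efficient. When agents rank $m$ alternatives according to unit-sum utilities, the best deterministic rule loses a factor of $\Theta(m^2)$ in social welfare in the worst case [1], while the best randomized rule loses only $\Theta(\sqrt m)$ [2, 3]. This factor is called the *distortion* [4]. The optimal lotteries, however, are hard to describe to the people who must accept their outcomes.

Ebadian et al. [5] therefore proposed to confine the randomness to one transparent step. They studied two families: rules that select alternatives in proportion to their positional scores, and rules that draw uniformly from a deterministic shortlist. Among their results is that random dictatorship has distortion $\Theta(m^{3/2})$. This is worse than the $\Theta(m)$ obtained by ignoring the ballots and picking a uniformly random alternative.

As they point out, the lotteries that societies do use are those that seat juries and citizens' assemblies. These lotteries select *voters*, and random dictatorship is their smallest instance. This suggests a third family, a version of the lot-based rules of Walsh and Xia [6]: draw $q$ ballots, publish them, and count them by a fixed deterministic rule. Anyone can then recompute the winner from the published ballots. We ask:

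> *If drawing ballots is the only random step, how many must be drawn to reach a given distortion?*

One ballot already carries enough *information*: with additional coin flips, it yields distortion $O(\sqrt{m\log m})$ [2]. What limits a jury rule is that the ballots must also supply all of its randomness, and they supply little when most agents agree.

**Table 1:** Optimal distortion of random jury rules with at most $q$ jurors. Here $C$ is an absolute constant.

| | Lower bound | Upper bound |
|---|---|---|
| Arbitrary rules | $\Omega\left(\sqrt m+\frac{m^{2/3}}{q^{7/6}\log^{1/3}(2q)}\right)$ | $m^{O(1/q)}\cdot O\left(\sqrt{m\log m}+\frac{m^{2/3}}{q^{7/6}}\right)$ |
| Anonymous rules | $\Omega\left(\sqrt m+(m/q)^{2/3}\right)$ | $\tilde O\left(\sqrt m+(m/q)^{2/3}\right)$ for $q\ge C\log m$ |

### 1.1 Our Results

**Arbitrary jury rules.** Our main result is the lower bound in the first row of Table 1. It holds for every function of the drawn ballots, including functions that use the order of the draw or the names of the alternatives. For $q\ge\log m$, we match it within a factor of $O(\sqrt{\log m})$. Three consequences follow.

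- As a constant jury size grows, the optimal distortion exponent tends to $2/3$. Compare the exponent $3/2$ of random dictatorship.
- A jury of size $\log m$ achieves distortion $o(m^{2/3})$. It thus beats every random $k$-committee member rule, for which Ebadian et al. [5] prove a lower bound of $\Omega(m^{2/3})$.
- Distortion $\tilde O(\sqrt m)$ requires $\tilde\Omega(m^{1/7})$ jurors, and $m^{1/7}$ jurors suffice.

**Anonymous jury rules.** Most voting rules in use ignore the order of the ballots. We show that this restriction changes the trade-off polynomially and raises the threshold from $m^{1/7}$ to $m^{1/4}$.

To our knowledge, the only previous bounds on the optimal distortion of either class were $O(m^{3/2})$, from random dictatorship [5], and the $\Omega(\sqrt m)$ bound for all randomized rules [2].

### 1.2 Additional Related Work

**Sampling voters.** Walsh and Xia [6] study axiomatic and computational properties of lot-based rules. The welfare of decisions made by a random panel has been analyzed for binary issues [7] and for metric costs [8, 9]. In those models, very small panels already give constant-factor guarantees.

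**Bounded randomness.** Cai et al. [10] and Jia and Peng [11] bound the metric distortion of a uniform draw from a short list of alternatives. Like random committee member rules, their rules read the whole profile first and randomize afterwards. Jury rules reverse this order.

**Techniques.** Our upper bounds follow the strategy of [5], which balances an absolute welfare guarantee against a guarantee that grows with the optimal welfare. They also use harmonic scores [2], fallback bargaining [12], and classical methods of extracting randomness [13–15]. Lemma 6 is close in spirit to the fact that random functions extract randomness from sums of independent sources [16]. Our main lower bound uses the spread lemma [17–19] and a coupling in the style of McDiarmid [20].

## 2 The Setting

**Utilitarian voting.** There is a set $N$ of $n$ agents and a set $A$ of $m$ alternatives. Agent $i$ has a utility function $u_i:A\to\mathbb R_{\ge0}$ with $\sum_a u_i(a)=1$. She submits a consistent ranking $\sigma_i$, her *ballot*, in which $a$ has position $\mathsf{rank}_i(a)$. Her first choice is her *top*, and $p_a$ is the fraction of agents with top $a$.

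We normalize welfare by $n$, writing $\mathsf{sw}_T(a)=\frac1n\sum_{i\in T}u_i(a)$ and $\mathsf{sw}=\mathsf{sw}_N$. Throughout, $a^*$ is an optimal alternative and $v=\mathsf{sw}(a^*)$. We say that $T$ *supplies* $\mathsf{sw}_T(a^*)$. We freely use the facts that
$$\sum\nolimits_a\mathsf{sw}(a)=1,\qquad u_i(a)\le 1/\mathsf{rank}_i(a),\qquad \mathsf{sw}(a)\ge p_a/m.$$
Also, for $B\subseteq A$, the agents with tops in $B$ supply at most $\sum_{a\in B}\mathsf{sw}(a)$.

**Random jury rules.** A *$q$-jury rule* is a function $g$ from $q$-tuples of ballots to $A$. Each of its $q$ *seats* is filled independently by a uniformly random agent. The rule sees the jurors' ballots and not their identities. It is *anonymous* if it is invariant under permuting the seats, and *unanimous* if it maps $q$ identical ballots to their top.

**Distortion.** Let $\mathsf{sw}(g)$ be the expected welfare of the winner, and let $\mathsf{dist}(g)$ be the supremum of $v/\mathsf{sw}(g)$ over all instances with $m$ alternatives. In lower bounds, we describe instances by real population shares, which finite electorates approximate arbitrarily well. By cloning agents, these bounds also hold for sampling without replacement.

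Logarithms are base 2, $H_j$ is the $j$-th harmonic number, and tildes hide factors polylogarithmic in $m$. All implicit constants are absolute, so we may assume that $m$ is sufficiently large.

## 3 Distortion of Random Jury Rules

### 3.1 High-Level Analysis

Our hard instances have an indifferent majority that casts identical ballots, and a small minority that likes $a^*$. A typical jury contains at most two minority members. The task is to keep $a^*$ from winning in these cases.

Fix a $q$-jury rule $g$, a ballot $\sigma_0$, and an integer $r$. Let $a_0=g(\sigma_0,\dots,\sigma_0)$ and $A'=A\setminus\{a_0\}$. For each $r$-set $S\subseteq A'$, fix a ballot $\sigma_S$ that ranks $S$ first. We use two pieces of notation.

- $L(S)$ is the set of winners of juries with $\sigma_S$ in one seat and $\sigma_0$ in all others. Thus $|L(S)|\le q$.
- $G(S,S')$ is the winner when $\sigma_S$ and $\sigma_{S'}$ occupy two uniformly random distinct seats and $\sigma_0$ occupies the rest.

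**Lemma 1.** *Let $\nu$ be a distribution over $r$-subsets of $A'$ that all contain some alternative $a^*$, and let $y_b=\Pr_{S\sim\nu}[b\in S]$. Suppose that $y_b\le\phi$ whenever $b\in L(S)$ for some $S$ in the support of $\nu$. Suppose also that $\mathbb E[y_{G(S,S')}]\le\psi$ for independent $S,S'\sim\nu$. Then, for every $w\in(0,1]$,*
$$\frac1{\mathsf{dist}(g)}\le \frac r{wm}+qw\,\phi+(qw)^2\psi+(qw)^3.$$

*Proof.* A share $1-w$ of the agents cast $\sigma_0$ and have uniform utilities. The rest are distributed according to $\nu$: an agent of type $S$ casts $\sigma_S$ and has utility $1/r$ for each member of $S$. Then $\mathsf{sw}(a^*)\ge w/r$ and $\mathsf{sw}(b)\le 1/m+wy_b/r$ for all $b$. Hence
$$\mathsf{sw}(g)/\mathsf{sw}(a^*)\le r/(wm)+\mathbb E[y_{\text{winner}}].$$
Given zero, one, two, or more minority jurors, the expectation of $y_{\text{winner}}$ is at most $0$, $\phi$, $\psi$, or $1$, respectively. At least $j$ minority jurors are drawn with probability at most $(qw)^j$. ∎

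A lone minority juror can elect at most $q$ alternatives, so $r=2q$ leaves room to hide $a^*$ from her. Two minority jurors could still find $a^*$ by intersecting their sets. We confuse them with a pool of *decoys*, each liked by roughly a $1/\sqrt q$ fraction of the minority. Two jurors then share roughly $\sqrt q$ decoys.

The difficulty is that the decoys have fairly high welfare themselves. So $L(S)$ must avoid the *entire* pool, although half of $S$ lies in the pool and $L$ is an arbitrary function.

### 3.2 Lower Bound

A random set $F$ is *$R$-spread* if $\Pr[Z\subseteq F]\le R^{-|Z|}$ for every set $Z$. We use the following form of the spread lemma [17, 18].

**Theorem 1** ([19, Theorem 1.2])**.** *There is a constant $C_0$ with the following property. Let $F$ be an $R$-spread random subset of a finite set $\Omega$, where $R>1$ and $|F|\le r$ for some $r\ge2$. Form a subset of $\Omega$ by keeping each element independently with probability $\delta\ge C_0(\log r)/R$. With probability at least $0.9$, this subset contains a set in the support of $F$.*

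The next lemma constructs the pool of decoys.

**Lemma 2** (Hidden Pool)**.** *Let $2\le q\le m^{1/7}$, $r=2q$, $\ell=\log r$, and $\beta=1/\sqrt q$. There is a set $P\subseteq A'$ of size $O(q\ell/\beta)$ and a distribution $\nu_0$ over $r$-subsets of $A'$ such that:*

1. *every $S$ in the support satisfies $L(S)\cap P=\emptyset$ and $|S\cap P|\ge q$;*
2. *for $a\in P$ and $b\ne a$, the probability that $a,b\in S$ is $O(\beta^2)$ if $b\in P$, and $O(\beta q\ell/m)$ if $b\notin P$.*

*Proof.* Let $s=C_1r\ell$ for a large constant $C_1$, and let $m'=m-1$. Form $P$ by including each element of $A'$ independently with probability $\pi=s/(\beta m')=o(1)$. Given $P$, form two further sets by independent choices:

- $Q$ contains each element of $P$ with probability $\beta$;
- $W$ contains each element of $A'\setminus P$ with probability $\omega=s/((1-\pi)m')$.

Each element then lies in $Q$ with probability $s/m'$, and in $W$ with the same probability. Call an $r$-set $S\subseteq Q\cup W$ *hidden* if it satisfies property 1. We claim that a hidden set exists with probability at least $3/4$.

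*Winners outside $S$.* Let $U=Q\cup W$ and $V=P\setminus Q$. Call an $r$-set $S\subseteq U$ *clean* if $L(S)\setminus S$ is disjoint from $U\cup V$.

When $|U|\ge r$, draw a uniformly random $r$-set $S\subseteq U$. By symmetry, given $S$ and $|U\cup V|$, the set $(U\cup V)\setminus S$ is a uniformly random subset of $A'\setminus S$ of its size. The probability of drawing a set that is not clean is therefore at most
$$\frac{q\,\mathbb E|U\cup V|}{m'-r}=O\!\left(\frac{q^{5/2}\ell}{m}\right)=o(1).$$
Since $\mathbb E|U|=2s$, a Chernoff bound gives $|U|\ge s$ with probability at least $0.9$. By Markov's inequality, with probability at least $0.9-o(1)$, we have $|U|\ge s$ and at least half of the $r$-subsets of $U$ are clean. Condition on such a pair $(U,V)$. The partition of $U$ into $Q$ and $W$ is now a uniformly random two-coloring.

*Winners inside $S$.* To each clean $S$, associate the *pattern*
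$$\widehat S=\{(a,\mathsf W):a\in S\cap L(S)\}\cup\{(a,\mathsf Q):a\in S\setminus L(S)\}\subseteq U\times\{\mathsf Q,\mathsf W\}.$$
If the coloring agrees with $\widehat S$, then $S$ is hidden. Indeed, $S\setminus L(S)$ has at least $q$ elements and lies in $P$. The set $S\cap L(S)$ lies in $W$, and $L(S)\setminus S$ avoids $U\cup V\supseteq P$.

For a uniformly random clean $S$ and any nonempty $Z$,
$$\Pr[Z\subseteq\widehat S]\le 2(r/|U|)^{|Z|}\le(2r/s)^{|Z|}.$$
So $\widehat S$ is $(C_1\ell/2)$-spread. By Theorem 1 with $\delta=1/2$, a uniformly random subset of $U\times\{\mathsf Q,\mathsf W\}$ contains a pattern with probability at least $0.9$.

We turn this subset into a random coloring, one element $a\in U$ at a time, by replacing the two independent coins at $a$ with one uniformly random color. Fix the state of all other elements. Each pattern uses $a$ at most once. So either a pattern is present regardless of $a$, or one is present exactly when $a$ has a color from some set $J$. For $|J|=0,1,2$, the latter has probability $0,\frac12,\frac34$ before the replacement and $0,\frac12,1$ after it. The probability of containing a pattern never decreases. A hidden set thus exists with probability at least $0.9\,(0.9-o(1))\ge3/4$, as claimed.

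*Fixing the pool.* By Markov's inequality, $|P|\le4s/\beta$ with probability at least $3/4$. We can therefore fix a set $P$ of at most this size for which a hidden set exists with probability at least $1/2$ over $(Q,W)$. Let $\nu_0$ be the distribution of the lexicographically first hidden set, conditioned on there being one. Since $S\subseteq Q\cup W$, the probabilities in property 2 are at most $2\beta^2$ and $2\beta\omega$, respectively. ∎

**Theorem 2.** *Every $q$-jury rule has distortion $\Omega\left(\sqrt m+\dfrac{m^{2/3}}{q^{7/6}\log^{1/3}(2q)}\right)$.*

*Proof.* Every randomized rule has distortion $\Omega(\sqrt m)$ [2], so assume $q\le m^{1/7}$. By adding an ignored seat if needed, assume $q\ge2$. Take $P$ and $\nu_0$ from Lemma 2, and let $x_a=\Pr_{\nu_0}[a\in S]$.

*Choosing $a^*$.* Let $P^+$ consist of those $a\in P$ with $x_a\ge q/(2|P|)$, a threshold that is $\Omega(\beta/\ell)$. From $\sum_{a\in P}x_a\ge q$, we get $\sum_{a\in P^+}x_a\ge q/2$, and so $\sum_{a\in P^+}x_a^2=\Omega(q\beta/\ell)$. For independent $S,S'\sim\nu_0$,
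$$\sum_{a\in P^+}x_a^2\cdot\Pr[G(S,S')=a\mid a\in S\cap S']\le\sum_a\Pr[G(S,S')=a]=1.$$
Hence some $a^*\in P^+$ has conditional probability $O(\ell/(q\beta))=O(\ell/\sqrt q)$. Let $\nu$ be $\nu_0$ conditioned on $a^*\in S$.

*Invoking Lemma 1.* By property 2, $y_b=O(\ell/\sqrt q)$ for $b\in P\setminus\{a^*\}$, and $y_b=O(q\ell^2/m)$ for $b\notin P$. By property 1, we may take $\phi=O(q\ell^2/m)$. Since $\mathbb E[y_G]\le\Pr[G=a^*]+\max_{b\ne a^*}y_b$, we may take $\psi=O(\ell/\sqrt q)$. Thus
$$\frac1{\mathsf{dist}(g)}=O\left(\frac q{wm}+\frac{q^2\ell^2w}m+q^{3/2}\ell w^2+q^3w^3\right).$$
Set $w=(\sqrt q\,\ell m)^{-1/3}$. The first and third terms both equal $q^{7/6}\ell^{1/3}m^{-2/3}$. The other two are smaller because $q\le m^{1/7}$. ∎

### 3.3 Upper Bound

We first show that two jurors can extract as much welfare as the decoy construction permits. Let $\mathsf{comp}_k(\sigma,\sigma')$ list the $k$ alternatives whose worse rank in the two ballots is smallest, with ties broken by a fixed order. For $k=1$, this is fallback bargaining [12].

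**Lemma 3** (Compromise)**.** *Let $k\le m$, and let $T$ be a set of agents with $u_i(a^*)\le1/k^2$ for all $i\in T$. Then*
$$\frac1{n^2}\sum_{i,j\in T}\ \frac1k\sum_{a\in\mathsf{comp}_k(\sigma_i,\sigma_j)}\mathsf{sw}(a)=\Omega\left(k^3\,\mathsf{sw}_T(a^*)^3\right).$$

*Proof.* Assume $\mathsf{sw}_T(a^*)>0$. For $t\ge0$ and $r=2^tk^2$, let $T_t$ contain the agents of $T$ with $u_i(a^*)\in(\frac1{2r},\frac1r]$. Since $\sum_t2^{-t/3}$ converges, some $T_t$ supplies $\Omega(2^{-t/3}\mathsf{sw}_T(a^*))$. Fix this $t$ and let $w=|T_t|/n$. Then $w/r=\Omega(2^{-t/3}\mathsf{sw}_T(a^*))$.

Draw $i,j$ independently and uniformly from $T_t$, and let $M=\mathsf{comp}_k(\sigma_i,\sigma_j)$. Let $x_a$ be the probability that $i$ ranks $a$ at least as high as $a^*$, and let $z_a=\Pr[\mathsf{rank}_i(a)\le r]$. Then $\mathsf{sw}(a)\ge wx_a/(2r)$ and $\sum_az_a\le r$. We claim that the expected average welfare of $M$ is at least $wk/(64r^2)$.

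*Case $\Pr[a^*\in M]\ge1/2$.* The expected average is at least $w/(4rk)$. This suffices because $r\ge k^2$.

*Case $\Pr[a^*\in M]<1/2$.* When $a^*\notin M$, the worse rank of any $a\in M$ is at most that of $a^*$, which is at most $r$. So both agents rank $a$ in their top $r$, and one of them prefers it to $a^*$. Hence
$$\Pr[a\in M,\ a^*\notin M]\le2x_az_a.$$
These probabilities sum over $a$ to at least $k/2$. Alternatives with $x_a<k/(8r)$ account for at most $k/4$ of the sum. The expected average is therefore at least $\frac14\cdot\frac w{2r}\cdot\frac k{8r}$, as claimed.

The left-hand side of the lemma is thus at least
$$w^2\cdot\frac{wk}{64r^2}=\frac{2^tk^3}{64}\left(\frac wr\right)^3=\Omega\left(k^3\,\mathsf{sw}_T(a^*)^3\right).\qquad∎$$

Jury rules have no coins of their own, so even mixing two of them needs an argument.

**Lemma 4** (Mixing)**.** *For any unanimous $q$-jury rules $g_1$ and $g_2$, there is a unanimous $4q$-jury rule $g$ with $\mathsf{sw}(g)\ge\frac18\max\{\mathsf{sw}(g_1),\mathsf{sw}(g_2)\}$ on every instance.*

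*Proof.* Split the ballots into $q$-tuples $B_1,\dots,B_4$, and compare tuples lexicographically. Return $g_1(B_1)$ if $B_3<B_4$ or $B_3=B_4\ne B_1$. Otherwise return $g_2(B_2)$.

If no tuple has probability above $1/2$, then $B_3<B_4$ and $B_3>B_4$ each have probability at least $1/4$, and we are done.

Otherwise, let $x_0$ have probability above $1/2$. Permuting a tuple preserves its probability, so $x_0$ consists of identical ballots and $g_1(x_0)=g_2(x_0)$. For every tuple $x$, the event $(B_1,B_2,B_3,B_4)=(x_0,x,x_0,x_0)$ has probability at least $\Pr[x]/8$ and returns $g_2(x)$. The event $(B_1,B_2,B_3,B_4)=(x,x_0,x_0,x_0)$ has the same probability and returns $g_1(x)$. ∎

**Lemma 5** (Minimum Welfare)**.** *For every $q\ge2$, there is a unanimous $4q$-jury rule with welfare $\Omega(m^{-1-O(1/q)})$ on every instance.*

*Proof.* Let $K=\lceil(16(q+1)m\ln m)^{1/(q-1)}\rceil$, so that $2\le K=O(m^{4/q})$. Define $h:A^q\to A$ by $h(a,\dots,a)=a$, choosing all other values independently and uniformly.

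A *box* is a product of $q$ subsets of $A$, each of size $K$. It has at least $K^q/2$ non-constant points. By a Chernoff bound, a given alternative is the image of fewer than $K^q/(4m)$ of them with probability at most $e^{-K^q/(16m)}\le m^{-K(q+1)}$. There are at most $m^{Kq+1}$ choices of a box and an alternative. So we can fix an $h$ for which this never happens.

Apply $h$ to the jurors' tops. If $\max_ap_a\le1/K$, then $p$ is a mixture of uniform distributions on $K$-sets, so the tuple of tops is a mixture of uniform distributions on boxes. Every alternative then wins with probability at least $1/(4m)$, and the welfare is at least $1/(4m)$. If some $p_a>1/K$, then random dictatorship has welfare at least $p_a^2/m\ge1/(K^2m)$. Combine the two rules by Lemma 4. ∎

**Theorem 3.** *For every $q$, there is a $q$-jury rule with distortion $m^{O(1/q)}\cdot O\left(\sqrt{m\log m}+m^{2/3}/q^{7/6}\right)$.*

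*Proof.* For $q<1100$, random dictatorship suffices [5]. Otherwise, let $t\ge11$ be the largest prime that is at most $\min\{q/100,m^{1/7}\}$. By Bertrand's postulate, $t=\Theta(\min\{q,m^{1/7}\})$. We define three unanimous rules, each of which returns the first juror's top in every situation not specified below. We show that on every instance, one of them has welfare
$$\Omega\left(\min\{v^2/\log m,\ t^{7/2}v^3\}\right).\tag{1}$$

*Case 1: $t$ random ballots are all identical with probability at most $1/2$.* Since $t$ is prime, a non-constant $t$-tuple has $t$ distinct cyclic rotations, and they are equally likely. The shift that takes it to its smallest rotation is thus uniform on $t$ values [14]. So $t$ jurors simulate a fair $t$-sided die, which fails with probability at most $1/2$.

Rule $g_1$ rolls five dice. Let $R=t^4$, and note that $H_R\le t$. Assign $\lfloor t^5/(jH_R)\rfloor\ge t^5/(2jH_R)$ of the $t^5$ outcomes to each position $j\le R$. On such an outcome, elect the $j$-th choice of one further juror. Agents with $u_i(a^*)>1/R$ rank $a^*$ in their top $R$. If they supply at least $v/2$, then $a^*$ wins with probability $\Omega(v/H_R)$, and $\mathsf{sw}(g_1)=\Omega(v^2/\log m)$.

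Rule $g_2$ rolls two dice to elect a uniformly random member of $\mathsf{comp}_{t^2}$ of two further jurors. If the agents with $u_i(a^*)\le1/R$ supply at least $v/2$, then Lemma 3 gives $\mathsf{sw}(g_2)=\Omega(t^6v^3)$.

*Case 2: $t$ random ballots are all identical with probability above $1/2$.* The most common ballot $\sigma_0$ then has a share $\mu$ with $\mu^{t-1}>1/2$. Let $k=\lfloor\sqrt t\rfloor$, and label the $\binom t2$ pairs of seats with $1,\dots,k$ as evenly as possible. Rule $g_3$ uses $t$ jurors.

- If exactly $t-1$ ballots are identical and the other is in seat $j$, it elects the $j$-th choice of that other ballot.
- If exactly $t-2$ ballots are identical and the remaining pair of seats has label $j$, it elects the $j$-th member of $\mathsf{comp}_k$ of the two remaining ballots.

One of the following three groups supplies at least $v/3$.

- *Agents who cast $\sigma_0$.* Their top has welfare at least $v/3$ and wins with probability at least $\mu^t\ge1/4$.
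- *Other agents with $u_i(a^*)>1/k^2$.* They form a share of at least $v/3$. Each of them elects $a^*$ when she sits in seat $\mathsf{rank}_i(a^*)\le t$ and all other ballots are $\sigma_0$. So $\mathsf{sw}(g_3)\ge v^2/6$.
- *All remaining agents.* Any $t-2$ given seats all hold $\sigma_0$ with probability above $1/2$, and each label is used by $\Omega(t^2/k)$ pairs. Lemma 3 gives $\mathsf{sw}(g_3)=\Omega(t^2k^3v^3)=\Omega(t^{7/2}v^3)$.

*Combining the rules.* Take $g_1,g_2,g_3$ and the rule of Lemma 5 with parameter $\lfloor q/64\rfloor$. Pad them to a common size with ignored seats, and merge them by two rounds of Lemma 4. The resulting rule has at most $q$ seats. Its welfare is at least (1), and it is also $\Omega(f)$ for $f=m^{-1-O(1/q)}$. Finally,
$$\max\{f,\ v^2/\log m\}\ge v\sqrt{f/\log m}\qquad\text{and}\qquad\max\{f,\ t^{7/2}v^3\}\ge v\,f^{2/3}t^{7/6}.$$
The distortion is thus $O\big(\sqrt{(\log m)/f}+f^{-2/3}t^{-7/6}\big)$, as required. ∎

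## 4 Anonymous Random Jury Rules

Rule $g_3$ uses a dissenter's seat to choose among her top alternatives. An anonymous rule cannot do so, which lets us hide $a^*$ within the first two positions.

### 4.1 Lower Bound

**Theorem 4.** *Every anonymous $q$-jury rule has distortion $\Omega\left(\sqrt m+(m/q)^{2/3}\right)$.*

*Proof.* By the $\Omega(\sqrt m)$ bound [2], we may assume $q\le m$. Take $r=2$. Anonymity gives $|L(S)|=1$, so every pair $S\subseteq A'$ has a member outside $L(S)$. By averaging, some $a^*$ satisfies $a^*\notin L(\{a^*,b\})$ for at least $(m-2)/2$ alternatives $b$. Let $\nu$ be uniform over these pairs. Lemma 1 applies with $\phi=2/(m-2)$ and $\psi=1$. For $w=(q^2m)^{-1/3}$, each of its four terms is $O((q/m)^{2/3})$. ∎

### 4.2 Upper Bound

**Theorem 5.** *There is a constant $C$ such that, for every $q\ge C\log m$, some anonymous jury rule with at most $q$ seats has distortion $\tilde O\left(\sqrt m+(m/q)^{2/3}\right)$.*

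By using fewer seats, we may assume that $q$ is odd and $2000\log m\le q\le m^{1/4}$.

**The rule.** The *odd set* of a group of jurors consists of the alternatives that are the top of an odd number of them. The odd set of a disjoint union of groups is the symmetric difference $\oplus$ of their odd sets. The *representative* of $a$ is the lexicographically first ballot on the jury with top $a$. We use three kinds of *instructions*:

- $\mathsf{elect}(b)$ returns $b$;
- $\mathsf{consult}(a,j)$ returns the $j$-th choice of the representative of $a$;
- $\mathsf{reconcile}\{a,b\}$ returns $\mathsf{comp}_1$ of the representatives of $a$ and $b$.

Let $O$ be the odd set of the whole jury, which has odd size. If $|O|=1$, elect its member. If $|O|=3$ and exactly two members of $O$ are each the top of a single juror, reconcile these two. If $|O|=3$ otherwise, elect its smallest member. If $|O|\ge5$, execute the instruction $h(O)$ from a fixed table $h$. This rule is anonymous.

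**The table.** For $|O|\ge5$, let $\rho_O$ be the distribution that picks each kind of instruction with probability $1/3$, with the following arguments:

- a uniform $b\in A$ for $\mathsf{elect}$;
- a uniform $a\in O$, and position $j$ with probability $1/(jH_m)$, for $\mathsf{consult}$;
- a uniform pair from $O$ for $\mathsf{reconcile}$.

We show that one fixed table imitates $\rho$ whenever the tops are sufficiently varied. We measure their variety by $\Delta=\sum_a\min\{1,qp_a\}$, and put $d=\lceil100\Delta\rceil$ and $K=\lceil2^{d/10^4}\rceil$. For $d\ge10^5\log\log m$ and large $m$, we have $\sqrt K\ge d^2\log^2m$.

**Lemma 6.** *There is a table $h$ such that the following holds on every instance with $\Delta\ge1000\log\log m$. Fix the jurors in one or three seats, and split the other seats into two equal blocks. Let $\mathcal E$ be a property that a block has with probability at least $1/2$. Let $\iota$ be an instruction and $\gamma\ge K^{-1/2}$. Suppose that $\rho_O(\iota)\ge\gamma$ whenever both blocks satisfy $\mathcal E$ and $5\le|O|\le3d$. Then, with probability $\Omega(\gamma)$, both blocks satisfy $\mathcal E$ and the rule executes $\iota$.*

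*Proof.* *Choosing the table.* Draw each $h(O)$ independently from $\rho_O$. Consider an integer $d\ge10^5\log\log m$ with its corresponding $K$, an instruction $\iota$, and sets $Z,X_1,\dots,X_K,Y_1,\dots,Y_K$ of size at most $d$. Let $\mathcal O$ be the family of those sets $Z\oplus X_i\oplus Y_j$ that have size at least 5. We require that
$$\sum_{O\in\mathcal O}\rho_O(\iota)\ge\tfrac12K^{3/2}\quad\Longrightarrow\quad|\{O\in\mathcal O:h(O)=\iota\}|\ge\tfrac12\sum_{O\in\mathcal O}\rho_O(\iota).\tag{2}$$
By a Chernoff bound, (2) fails with probability at most $e^{-K^{3/2}/16}$. For each $d$, there are $e^{O(dK\log m)}$ such requirements. Since $\sqrt K\ge d^2\log^2m$, their total failure probability is at most $2^{-d}$. Hence some table satisfies all of them, and we fix it.

*Sizes of odd sets.* Let $X$ be the odd set of $s$ random jurors, where $q/4\le s\le q$. Then $\mathbb E|X|\le\Delta$, so $|X|\le d$ with probability at least $0.99$. All but at most three alternatives have $p_a\le1/4$, and for these,
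$$\Pr[a\in X]=\tfrac12\left(1-(1-2p_a)^s\right)\ge0.19\min\{1,qp_a\}.$$
The covariance of two such events is $\frac14\left[(1-2p_a-2p_b)^s-(1-2p_a)^s(1-2p_b)^s\right]\le0$. By Chebyshev's inequality, $|X|\ge\Delta/10$ with probability $1-o(1)$.

*Probabilities of odd sets.* Every set $V$ satisfies $\Pr[X=V]\le2^{-\lfloor|V|/2\rfloor}$. To see this, form $\lfloor|V|/2\rfloor$ disjoint pairs in $V$, and condition on the number of jurors whose top lies in each pair. The splits within the pairs are independent binomial variables. Both counts in a pair can be odd only if their total is even. A binomial variable with an even number of trials is odd with probability at most $1/2$.

*Sampling a grid.* Let $Z$ be the odd set of the fixed jurors. Condition each block on satisfying $\mathcal E$ and having an odd set of size in $[\Delta/10,d]$. This event has probability at least $1/3$ per block. Under the conditioning, each possible odd set of a block has probability $O(2^{-\Delta/20})$. Moreover, $|O|\ge5$ with probability $1-o(1)$, by the size bound applied to the union of the two blocks.

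Draw $K$ independent conditioned copies of each block, with odd sets $X_i$ and $Y_j$. Two given cells of the grid $(Z\oplus X_i\oplus Y_j)_{i,j}$ coincide with probability $O(2^{-\Delta/20})$, while $K^4=O(2^{\Delta/25})$. So with probability $1-o(1)$, all cells are distinct and at least half of them have size at least 5. In that event, (2) shows that $h$ assigns $\iota$ to at least $\gamma K^2/4$ cells.

Each cell has the conditional distribution of $O$. The conditional probability of executing $\iota$ is therefore at least $(1-o(1))\gamma/4$. Undoing the conditioning costs a factor of at most 9. ∎

*Proof of Theorem 5.* We use one observation twice. Suppose the first juror has top $a$. Let $\mathcal E$ say that the number of jurors in a block with top $a$ has its more likely parity. If both blocks satisfy $\mathcal E$, then $a\in O$. Applying Lemma 6 to $\mathsf{consult}(a,1)$ gives
$$\Pr[a\text{ wins}]=\Omega\left(\frac{p_a}{\min\{d,q\}H_m}\right)\qquad\text{whenever }\Delta\ge1000\log\log m.\tag{3}$$

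**Case $\Delta\ge1000\log m$.** Here $\sqrt K\ge m^5$. Applying Lemma 6 to each $\mathsf{elect}(b)$, with $\gamma=1/(3m)$, gives $\mathsf{sw}(g)=\Omega(1/m)$.

By (3), each $a$ with $p_a>1/q$ wins with probability $\Omega(1/(q^2H_m))$. If the agents with such tops supply at least $v/2$, then $v/\mathsf{sw}(g)=O(q^2H_m)=\tilde O(\sqrt m)$.

Otherwise, consider an agent $i$ whose top $a$ has $p_a\le1/q$, and suppose she occupies a given seat. Let $\mathcal E$ say that no juror in the block has top $a$. By Lemma 6, with probability $\Omega(1/(q\,\mathsf{rank}_i(a^*)H_m))$, she is the only juror with top $a$ and the rule executes $\mathsf{consult}(a,\mathsf{rank}_i(a^*))$. These events are disjoint over all choices of agent and seat. So $a^*$ wins with probability $\Omega(v/H_m)$. Hence $\mathsf{sw}(g)=\Omega(\max\{1/m,v^2/H_m\})$, and $v/\mathsf{sw}(g)=O(\sqrt{mH_m})$.

**Case $\Delta<1000\log m$.** The alternatives with $p_a<1/q$ have a total share $\lambda\le\Delta/q\le1/2$, and there are at most $\Delta$ other alternatives. So the most common top $c$ has $p_c\ge1/(2\Delta)$. Call $a$ *rare* if $p_a\le1/\sqrt m$, and note that $c$ is not rare. We claim the following.

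- **(a)** Each $a$ wins with probability $\tilde\Omega(p_a)$.
- **(b)** Fix jurors with distinct rare tops $a,b$ in two seats. With probability $\tilde\Omega(1)$, no other juror has top $a$ or $b$, and the rule reconciles $\{a,b\}$.

Suppose first that $\Delta\ge1000\log\log m$. Then (a) follows from (3). For (b), fix a third juror, whose top avoids $\{a,b\}$ with probability $1-o(1)$. Apply Lemma 6 with $\gamma=1/(14d^2)$, where $\mathcal E$ says that no juror in the block has top $a$ or $b$.

Suppose next that $\Delta<1000\log\log m$. For even $j\le q$, a group of $j$ jurors has an empty odd set with probability $\mathbb E\big[(\sum_a\varepsilon_ap_a)^j\big]$, where the $\varepsilon_a$ are independent uniform signs. Restrict to the event that $\varepsilon_a=1$ whenever $p_a\ge1/q$, and apply Jensen's inequality. This shows that the probability is at least
$$2^{-\Delta}(1-\lambda)^j\ge2^{-\Delta}4^{-\lambda q}\ge8^{-\Delta}=\tilde\Omega(1).$$
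For (a), let the first juror have top $a$ and the others have an empty odd set. For (b), let three further jurors have top $c$, and let the remaining $q-5$ jurors have an empty odd set and no top in $\{a,b\}$. This has probability at least $p_c^3(8^{-\Delta}-2q/\sqrt m)=\tilde\Omega(1)$. Then $O=\{a,b,c\}$, and the rule reconciles $\{a,b\}$. This proves the claim.

Let $\mathsf{rd}=\sum_ap_a\mathsf{sw}(a)$ be the welfare of random dictatorship. By (a), $\mathsf{sw}(g)=\tilde\Omega(\mathsf{rd})$. Also, $\mathsf{rd}\ge p_c^2/m=\tilde\Omega(1/m)$. If the agents whose tops are not rare supply at least $v/2$, then $\mathsf{rd}\ge v/(2\sqrt m)$ and we are done.

Otherwise, apply Lemma 3 with $k=1$ to the agents with rare tops. Its left-hand side is $\Omega(v^3)$, and we split it into two parts.

- Pairs with the same top contribute $\sum_{a\text{ rare}}p_a^2\,\mathsf{sw}(a)\le\mathsf{rd}/\sqrt m\le\mathsf{rd}/q^2$.
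- Pairs with different tops contribute $\tilde O(\mathsf{sw}(g)/q^2)$, because the events in (b) are disjoint for the $\binom q2$ pairs of seats.

Hence $\mathsf{sw}(g)=\tilde\Omega(\max\{1/m,\ q^2v^3\})=\tilde\Omega\big(v\,(q/m)^{2/3}\big)$. ∎

## 5 Limitations and Future Work

**Explainability.** Our lower bounds hold however complicated the counting rule is. The matching rules show that these bounds are nearly the best possible, but they are harder to explain than random dictatorship. Their random step is simple, yet Lemmas 5 and 6 rely on tables obtained by the probabilistic method. It would be useful to know how close familiar rules come when run on a jury, and what is lost by requiring neutrality or monotonicity. Our upper bounds also assume sampling with replacement.

**Efficiency.** For constant $q$, a gap remains between $\Omega(m^{2/3})$ and $m^{2/3+O(1/q)}$, and we do not know the optimal exponent even for $q=2$. For anonymous rules, we give no matching upper bound when $q=o(\log m)$, and we have not optimized the large polylogarithmic factor in Theorem 5. Finally, $m^{1/7}$ jurors achieve distortion $O(\sqrt{m\log m})$. The jury size needed for exactly $O(\sqrt m)$ remains open.
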